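# Spectral conditions for asymptotic normality of the Benjamini–Hochberg false discovery proportion under a factor model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kluger and Owen proved a conditional central limit theorem for the false discovery proportion (FDP) of the Benjamini–Hochberg procedure in a Gaussian factor model. Their theorem needs strongly mixing residuals and a rejection threshold that stays away from zero. We remove both restrictions. Mixing is replaced by conditions that ignore the order of the tests, chiefly that the largest eigenvalue $\lambda_m$ of the residual correlation matrix $\Gamma$ be negligible on the scale of the fluctuations. The result covers long-range correlations, sparse signals, two-sided tests and any number of factors. We also obtain exact criteria when $\lambda_m=o(m)$, where $m$ is the number of tests, and the signal parameters are fixed. For two-sided tests without factors, the FDP is asymptotically normal if and only if $\lambda_m^2=o(\sum_{ij}\Gamma_{ij}^2)$. For one-sided tests with equal loadings and nonnegative residual correlations, the criterion is $\lambda_m^2=o(\sum_{ij}\Gamma_{ij})$.

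## 1 Introduction

The procedure of Benjamini and Hochberg (1995), abbreviated BH, is built to control the mean of the false discovery proportion (FDP). A study produces only one realization of the FDP, and with correlated tests that realization can be far from its mean. It is therefore useful to know which correlation structures leave the FDP approximately normal, and on what scale it then fluctuates.

For independent tests, central limit theorems (CLTs) for the FDP were developed by Genovese and Wasserman (2004), Neuvial (2008) and Izmirlian (2020). Farcomeni (2007) treated stationary mixing $p$-values, and Delattre and Roquain (2011) treated vanishing equicorrelation.

To our knowledge, the two most general CLTs for correlated Gaussian tests are the following. Delattre and Roquain (2016) allow unordered correlations and rates slower than $\sqrt m$. They assume that squared correlations contribute nothing to the limiting variance, which excludes even tridiagonal matrices, and they need a further assumption for tightness. Kluger and Owen (2024) condition on the latent variable of a factor model and allow strong local correlations, but the residuals must be strongly mixing. Neither result contains the other. Both give only sufficient conditions, and both need BH to reject a positive fraction of the hypotheses.

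Related work addresses other aspects of the problem. Schwartzman and Lin (2011) and Mei, Yu and Jiang (2022) study variances at a fixed threshold. Dobriban (2026), Lei (2026) and Shang and Guo (2026) study the mean of the FDP under Gaussian dependence. Sun (2026) expands the first-order limit of the FDP in a factor model with small loadings.

We make the following contributions.

1. We prove a conditional CLT under spectral conditions (Theorem 3.1). It contains the CLTs of Kluger and Owen and the mixture-model FDP CLT of Delattre and Roquain (2016).
2. At the $\sqrt m$ scale, the largest residual eigenvalue may be $o(\sqrt m)$, whereas the mixing condition forces it to be bounded. The order $\sqrt m$ is sharp (Theorem 3.2).
3. The threshold may tend to zero, and the number of rejections may diverge arbitrarily slowly (Corollary 4.2).
4. In two standard settings we give necessary and sufficient conditions for asymptotic normality (Theorem 3.3).

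Our proof does not use a functional CLT. We linearize BH by a monotonicity argument in the spirit of Ghosh (1971), combined with Rademacher–Menshov chaining. As in Breuer and Major (1983) and Shang and Guo (2026), low and high Hermite orders are treated separately. The normal approximation is a relative of the second-order Poincaré inequalities of Chatterjee (2009) and Nourdin, Peccati and Reinert (2009). It uses a martingale time change, as in Nualart and Peccati (2005), and the hypercontractive argument of Talagrand (1994), which avoids a logarithmic loss at small thresholds.

Section 2 gives the model and conditions, and Section 3 states the theorems. Sections 4 and 5 derive consequences without and with factors, and Section 6 discusses limitations. The theorems are proved in the supplement after the references.

## 2 Setup and definitions

### 2.1 Two-group mixture model with factors

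We use the model of Kluger and Owen. Let $H_1,\dots,H_m$ be independent $\mathrm{Bern}(\pi_1)$ indicators of the nonnull hypotheses, where $\pi_1\in(0,1)$ and $\pi_0=1-\pi_1$. Let $W\sim\mathcal N(0,I_k)$ and $\varepsilon\sim\mathcal N(0,\Gamma)$, where $\Gamma$ is a possibly singular correlation matrix. The vectors $H$, $W$ and $\varepsilon$ are independent. The test statistics are
$$X_i=\mu_AH_i+L_i^{\mathsf T}W+\sigma_i\varepsilon_i,\qquad \sigma_i^2=1-\|L_i\|^2>0,\quad \mu_A>0 .$$
The $p$-values are either all one-sided, $P_i=\bar\Phi(X_i)$, or all two-sided, $P_i=2\bar\Phi(|X_i|)$. Here $\bar\Phi$ is the standard normal upper tail, and $\varphi$ denotes the density.

**All probabilities are conditional on $W=w$.** Unless we say otherwise, each of $\pi_1,\mu_A,k,L_i,w$ and $\Gamma$ may depend on $m$. We write $\lambda_m$ for the largest eigenvalue of $\Gamma$, and
$$D_1=\sum_{i,j}\Gamma_{ij},\qquad D_2=\sum_{i,j}\Gamma_{ij}^2 .$$

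### 2.2 The BH procedure

Fix $q\in(0,1)$. Let $\hat\tau_m$ be the largest $t\in[0,1]$ with $\#\{i:P_i\le t\}\ge mt/q$. BH rejects the hypotheses with $P_i\le\hat\tau_m$, and there are exactly $R_m=m\hat\tau_m/q$ of them. If $V_m$ of these are null, then $\mathrm{FDP}_m=V_m/\max(R_m,1)$.

### 2.3 Definitions and conditions

For $r\in\{0,1\}$ put $F_{m,r}(t)=m^{-1}\sum_i\Pr(H_i=r,\,P_i\le t)$, and let $G_m=F_{m,0}+F_{m,1}$. The Simes point, the nominal number of rejections and the nominal FDP are
$$\tau_m=\max\{t\in[0,1]:G_m(t)\ge t/q\},\qquad N_m=\frac{m\tau_m}{q},\qquad \theta_m=\frac{qF_{m,0}(\tau_m)}{\tau_m}.$$
None of them is required to converge.

**Condition 1.** $\inf_{m,i}\sigma_i>0$.

**Condition 2.** There is $c_0\in(0,1)$ such that, for all large $m$, we have $\tau_m>0$ and $t-qG_m(t)\ge c_0(t-\tau_m)$ for $\tau_m\le t\le1$.

**Note about Condition 2.** This says that the last crossing of the line $t/q$ is uniformly transversal. It implies $\kappa_m:=1-qG_m'(\tau_m)\ge c_0$, and it is equivalent to that bound when $G_m$ is concave and $\tau_m>0$. It always holds when the loadings vanish and $\pi_1,\mu_A$ are fixed, since $G_m$ is then a fixed strictly concave function with infinite slope at $0$.

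Define
$$\alpha_m=\frac{qF_{m,0}'(\tau_m)-\theta_m}{\kappa_m},\qquad \beta_m=\frac{qF_{m,0}'(\tau_m)}{\kappa_m}.$$
Both are at most $1/c_0$ in absolute value. The linear statistic that governs the FDP is
$$S_m=\sum_i(Y_i-\mathbb EY_i),\qquad Y_i=(\alpha_m+1-H_i)I\{P_i\le\tau_m\},\qquad s_m^2=\operatorname{var}(S_m).$$
For an integer $p\ge1$, let
$$B_{m,p}=\sum_{i,j}|\Gamma_{ij}|^p\sqrt{g_ig_j},\qquad g_i=\mathbb E\big[(\alpha_m+1-H_i)^2(I\{P_i\le\tau_m\}+\tau_m^p)\big].$$
The last two conditions involve a scale $b_m>0$. The usual choices are $s_m$ and $\sqrt m$.

**Condition 3.** $\lambda_m=o(b_m)$ and $\lambda_m=o(N_m)$.

**Condition 4.** $B_{m,p}=O(b_m^2)$ for some fixed $p$.

**Note about Condition 4.** Because $p$ may be arbitrarily large, this mainly restricts strongly correlated pairs. The $g_i$ are bounded, so $\sum_{ij}|\Gamma_{ij}|^p=O(b_m^2)$ is always enough.

## 3 Statement of the theorems

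**Theorem 3.1.** *Suppose that Conditions 1–4 hold and that $s_m^2/b_m^2\to v\in[0,\infty)$. Then $R_m/N_m\to1$ in probability, and*
$$\frac{N_m}{b_m}\,(\mathrm{FDP}_m-\theta_m)\xrightarrow{d}\mathcal N(0,v).$$
*If the hypotheses hold with $\beta_m$ in place of $\alpha_m$ in $Y_i$ and $g_i$, then $(V_m-N_m\theta_m)/b_m\xrightarrow{d}\mathcal N(0,v)$.*

The proof, in Section S.2, shows that $S_m$ is asymptotically normal and that $V_m-\theta_mR_m=S_m+o_p(b_m)$.

**Remark 1.** Condition 4 cannot be omitted. Section S.3 gives an example that satisfies Conditions 1–3 with $b_m=s_m$ and has a non-Gaussian limit.

We next specialize to the $\sqrt m$ scale.

**Theorem 3.2.** *Assume Condition 1 and the following.*

- *$F_{m,r}\to F_r$ pointwise for $r=0,1$. With $G=F_0+F_1$, the point $\tau_*=\sup\{t:G(t)\ge t/q\}$ is positive and $G'(\tau_*)<1/q$.*
- *$F_{m,r}(\tau_*)-F_r(\tau_*)=o(m^{-1/2})$ for $r=0,1$.*
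- *The covariances of the two counts $\#\{i:H_i=r,\,P_i\le\tau_*\}$, divided by $m$, converge to limits $c^{(r,r')}$.*

*Suppose also that, for some $p$,*
$$\lambda_m=o(\sqrt m)\qquad\text{and}\qquad\sum_{i,j}|\Gamma_{ij}|^p=O(m).\tag{1}$$
*Then $\alpha_m$ and $\beta_m$ have limits $\alpha$ and $\beta$. With $v(a)=(1+a)^2c^{(0,0)}+2a(1+a)c^{(0,1)}+a^2c^{(1,1)}$,*
$$\sqrt m\Big(\mathrm{FDP}_m-\frac{qF_0(\tau_*)}{\tau_*}\Big)\xrightarrow{d}\mathcal N\Big(0,\frac{q^2v(\alpha)}{\tau_*^2}\Big),\qquad \sqrt m\Big(\frac{V_m}m-F_0(\tau_*)\Big)\xrightarrow{d}\mathcal N(0,v(\beta)).$$
*The statement becomes false if $o(\sqrt m)$ in (1) is replaced by $O(\sqrt m)$.*

**Remark 2.** This contains Theorems 3.1 and 3.2 of Kluger and Owen. The three listed assumptions follow from theirs, where $G'(\tau_*)<1/q$ is needed for their variance formula to be defined. Their mixing coefficients $\alpha_{\rm mix}(d)$ are summable, and
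$$|\Gamma_{ij}|\le|\arcsin\Gamma_{ij}|=2\pi\,|\Pr(\varepsilon_i>0,\varepsilon_j>0)-\tfrac14|\le2\pi\alpha_{\rm mix}(|i-j|)\qquad(i\ne j).$$
Under their assumptions $\Gamma$ therefore has bounded absolute row sums. So $\lambda_m=O(1)$, and (1) holds with $p=1$.

Call $\mathrm{FDP}_m$ *asymptotically normal* if it converges in distribution to $\mathcal N(0,1)$ after some deterministic centering and scaling.

**Theorem 3.3.** *Let $\pi_1$ and $\mu_A$ be fixed, and suppose that $\lambda_m=o(m)$.*

*(a) Suppose that the tests are two-sided and all loadings vanish. Then $\mathrm{FDP}_m$ is asymptotically normal if and only if $\lambda_m^2=o(D_2)$.*

*(b) Suppose that the tests are one-sided, all $L_i$ equal one fixed vector, $w$ is fixed, Condition 2 holds, and all $\Gamma_{ij}\ge0$. Then $\mathrm{FDP}_m$ is asymptotically normal if and only if $\lambda_m^2=o(D_1)$.*

*Whenever the criterion holds, $N_m(\mathrm{FDP}_m-\theta_m)/s_m\xrightarrow{d}\mathcal N(0,1)$.*

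Theorems 3.2 and 3.3 are proved in Sections S.3 and S.4.

Since $\lambda_m^2\le D_2\le m\lambda_m$, the assumption $\lambda_m=o(m)$ is equivalent to $D_2=o(m^2)$. This is exactly the condition for the empirical distribution of $\varepsilon$ to obey the law of large numbers (Delattre and Roquain, 2016). With zero loadings, part (b) concerns the positively dependent Gaussian tests of Benjamini and Yekutieli (2001). The criterion in (a) is the classical one for normality of the quadratic form $\sum_i\varepsilon_i^2$. Part (a) shows that it remains exact for the FDP, where all even Hermite orders can contribute at once.

## 4 Corollaries without a factor component

In this section all loadings vanish, so $\theta_m=\pi_0q$ and $\alpha_m=0$. Write $c_\ell$ for the normalized Hermite coefficients of $Y_i$, as defined in Lemma S.1. For one-sided tests, with $u=\bar\Phi^{-1}(\tau_m)$,
$$c_\ell=\pi_0\varphi(u)He_{\ell-1}(u)/\sqrt{\ell!},\qquad s_m^2=m\pi_0\pi_1\tau_m+\sum_{\ell\ge1}c_\ell^2\sum_{i,j}\Gamma_{ij}^\ell.\tag{2}$$
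Every term in the sum over $\ell$ is nonnegative.

**Corollary 4.1 (Correlations of either sign).** *Consider one-sided tests with $\pi_1,\mu_A$ fixed, so that $\tau_m=\tau$ is constant. Suppose that $\lambda_m^2=o(D_1+D_2)$, and that either $\tau\ne1/2$ or $D_2=O(m+D_1)$. Then $N_m(\mathrm{FDP}_m-\pi_0q)/s_m\xrightarrow{d}\mathcal N(0,1)$.*

*Proof.* We have $c_1\neq0$, and $c_2\ne0$ unless $\tau=1/2$. In either case (2) gives $s_m^2\asymp D_1+D_2=O(m^2)$. Apply Theorem 3.1 with $b_m=s_m$ and $p=2$. ∎

The vanishing second order assumption of Delattre and Roquain (2016) reads $D_2-m=o(m+D_1)$. It implies these hypotheses, because $\lambda_m\le1+\sqrt{D_2-m}$. They suspected that their additional fourth-power condition was unnecessary. The corollary confirms this for the FDP in the mixture model.

**Corollary 4.2 (Sparse signals).** *Consider one-sided tests with $\lambda_m=O(1)$ and $\max_{i\ne j}|\Gamma_{ij}|\le\rho_0<1$. Suppose that $\tau_m\to0$, $m\tau_m\to\infty$ and $\liminf\mu_A/\sqrt{\log(1/\tau_m)}>0$. Then*
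$$\sqrt{R_m}\,(\mathrm{FDP}_m-\pi_0q)\xrightarrow{d}\mathcal N(0,q).$$
*The assumptions on $\tau_m$ and $\mu_A$ hold if $\pi_1=m^{-\vartheta}$ and $\mu_A=\sqrt{2\varrho\log m}$, with $0<\vartheta<1$ and $\varrho>(1-\sqrt{1-\vartheta})^2$.*

*Proof.* Let $h=\varphi/\bar\Phi$, so that $x\le h(x)\le1+x_+$. The equation $G_m(\tau_m)=\tau_m/q$ gives
$$\kappa_m=(1-q\pi_0)\{1-h(u-\mu_A)/h(u)\}.$$
This is bounded away from zero because $u\sim\sqrt{2\log(1/\tau_m)}$. Concavity of $G_m$ gives Condition 2. Also $\pi_1\to0$, since $\mu_A\to\infty$ and $\tau_m\to0$.

The quantity $|\sum_{i\ne j}\Gamma_{ij}^\ell|$ is at most $m\lambda_m$ for $\ell=1$, and at most $m\lambda_m\rho_0^{\ell-2}$ for $\ell\ge2$. Each $c_\ell^2/\tau_m$ is at most $1$ and tends to $0$. By dominated convergence the off-diagonal covariances sum to $o(m\tau_m)$, so $s_m^2\sim m\tau_m=qN_m$. Finally $B_{m,2}\le2m\lambda_m\tau_m$, and Theorem 3.1 applies with $b_m=s_m$.

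In the stated calibration, $\tau_m\le q\pi_1/(1-q)\to0$. For each fixed $K>0$,
$$mG_m(K/m)\ge m^{1-\vartheta-(1-\sqrt\varrho)_+^2+o(1)}\to\infty .$$
Hence $m\tau_m\to\infty$, and $\log(1/\tau_m)\le\log m$ eventually. ∎

As an example of Theorem 3.3, take $\Gamma_{ij}=(1+|i-j|)^{-\gamma}$ with $0<\gamma<1$. Then $\lambda_m\asymp m^{1-\gamma}$, $D_1\asymp m^{2-\gamma}$ and $D_2\asymp m\sum_{d\le m}d^{-2\gamma}$. The one-sided FDP is asymptotically normal for every $\gamma$, and the two-sided FDP is so exactly when $\gamma\ge1/2$. This agrees with the classical boundary for stationary sums of Hermite rank two (Taqqu, 1975; Breuer and Major, 1983).

## 5 Burstiness under a factor model

Kluger and Owen attribute occasional bursts of false discoveries to the dependence of $\theta_m$ on $w$. Our first corollary shows that this explanation holds well beyond mixing residuals.

**Corollary 5.1.** *Under Conditions 1 and 2, if $\lambda_m=o(N_m)$, then $\mathrm{FDP}_m=\theta_m+O_p(\sqrt{\lambda_m/N_m})$.*

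*Proof.* We have $\sum_ig_i=O(N_m)$. So $s_m^2$ and $B_{m,2}$ are $O(\lambda_mN_m)$, by Lemma S.1 and fact (B1) of the supplement. Now use (S7). ∎

**Corollary 5.2 (One factor with unequal blocks).** *In the setting of Theorem 3.3(b), let $\Gamma$ be block diagonal, with block sizes $n_1\ge n_2\ge\cdots$ and a fixed within-block correlation in $(0,1]$. Then $\mathrm{FDP}_m$ is asymptotically normal if and only if $n_1^2=o(\sum_ln_l^2)$.*

*Proof.* Here $\lambda_m\asymp n_1$ and $D_1\asymp\sum_l n_l^2$. ∎

When $\pi_1=o(m^{-1/2})$ and a burst occurs, Kluger and Owen obtain the degenerate limit $\sqrt m(\mathrm{FDP}_m-1)\to0$. We can identify the actual fluctuations.

**Corollary 5.3 (Bursts with few nonnulls).** *Consider one-sided tests under Conditions 1 and 2. Suppose that $\liminf\tau_m>0$, $\lambda_m=O(1)$, $\pi_1\to0$ and $m\pi_1\to\infty$. Then $1-\theta_m\asymp\pi_1$, and*
$$\sqrt{N_m/(1-\theta_m)}\,(\mathrm{FDP}_m-\theta_m)\xrightarrow{d}\mathcal N(0,1).$$

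*Proof.* Since $\mu_A>0$, we have $\pi_1G_m\le F_{m,1}\le\pi_1$. Thus $N_m(1-\theta_m)=mF_{m,1}(\tau_m)\asymp m\pi_1$. Also
$$1+\alpha_m=\{1-\theta_m-qF_{m,1}'(\tau_m)\}/\kappa_m=O(\pi_1).$$
By Lemma S.1, the null count at $\tau_m$ has variance $O(m)$, and the nonnull count has variance $mF_{m,1}(\tau_m)+O(m\pi_1^2)$. Hence $s_m^2\sim N_m(1-\theta_m)$. Finally $g_i=O(\pi_1)$, so $B_{m,2}=O(m\pi_1)$. Apply Theorem 3.1 with $b_m=s_m$. ∎

## 6 Discussion

The largest residual eigenvalue enters at two scales. If it is small compared with the number of rejections, the FDP concentrates at the value determined by the factors. Our CLT needs it to be small compared with the fluctuations of the counts, and in the settings of Theorem 3.3 that requirement is exact. Between these scales the FDP can be concentrated without being asymptotically normal.

We have not treated tangential crossings or bounded $N_m$. For unequal loadings, for vanishing thresholds, and for one-sided tests with correlations of both signs, we prove only sufficient conditions.

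---

# Supplement: proofs of Theorems 3.1, 3.2 and 3.3

We usually drop the subscript $m$. The constant $C$ may change from line to line, but it never depends on $m$ or $i$. We write $Z$ for a standard normal variable, $\|\cdot\|_\nu$ for the $L^\nu$ norm, and $\mathcal W_2$ for the quadratic Wasserstein distance.

## S.1 Background needed for the proofs

We use the following known facts.

**(B1)** The probabilists' Hermite polynomials satisfy $\mathbb E\,He_\ell(\varepsilon_i)He_{\ell'}(\varepsilon_j)=\ell!\,\Gamma_{ij}^\ell I\{\ell=\ell'\}$. For $\ell\ge1$, we have $\mathbb E\,I\{Z\ge u\}He_\ell(Z)=\varphi(u)He_{\ell-1}(u)$. By Schur's theorem, the entrywise powers of $\Gamma$ satisfy $0\preceq\Gamma^{\circ\ell}\preceq\lambda I$ for $\ell\ge1$.

**(B2)** Let $\mathbf Z$ be a standard Gaussian vector, and put $\mathcal P_\rho g(z)=\mathbb Eg(\sqrt\rho z+\sqrt{1-\rho}\,\mathbf Z)$. If $\Psi$ is Lipschitz, then
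$$\operatorname{var}\Psi(\mathbf Z)=\int_0^1\mathbb E|\mathcal P_\rho\nabla\Psi(\mathbf Z)|^2d\rho\le\mathrm{Lip}(\Psi)^2 .$$
Moreover $\|\mathcal P_\rho g\|_2\le\|g\|_{1+\rho}$ (Nelson, 1973).

**(B3)** A convex $A$-Lipschitz function of independent $[0,1]$-valued variables has variance at most $A^2$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.17).

**(B4)** If $\Gamma\preceq\operatorname{diag}(d_1,\dots,d_m)$ and $f_i\ge0$, then $\mathbb E\prod_if_i(\varepsilon_i)\le\prod_i\|f_i(Z)\|_{d_i}$ (Chen, Dafnis and Paouris, 2015, Theorem 1).

**(B5)** Let $\xi$ be a centered Gaussian vector, $E$ a symmetric convex set and $e$ a fixed vector. Then $x\mapsto\Pr(\xi+xe\in E)$ is even, and nonincreasing on $[0,\infty)$ (Anderson, 1955).

**(B6)** If a sum of two independent variables is Gaussian, then each is Gaussian or constant (Cramér's theorem). If two affine normalizations of one sequence have nondegenerate limits, those limits differ by an affine map (convergence of types).

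**Lemma S.1.** *Let $f_i=f_i(\varepsilon_i,H_i)$ be square integrable. Put $c_{i\ell}=\mathbb E[f_iHe_\ell(\varepsilon_i)]/\sqrt{\ell!}$ and $\mathbf c_\ell=(c_{i\ell})_i$. Then $\operatorname{cov}(f_i,f_j)=\sum_{\ell\ge1}c_{i\ell}c_{j\ell}\Gamma_{ij}^\ell$ for $i\ne j$, and $\operatorname{var}(\sum_if_i)\le\lambda\sum_i\operatorname{var}(f_i)$. For every $p\ge1$,*
$$\operatorname{var}\Big(\sum_if_i\Big)\le\sum_{1\le\ell<p}\mathbf c_\ell^{\mathsf T}\Gamma^{\circ\ell}\mathbf c_\ell+\sum_{i,j}|\Gamma_{ij}|^p\|f_i\|_2\|f_j\|_2.\tag{S1}$$

*Proof.* Average over $H_i$ and $H_j$, and use (B1) to obtain the covariance. Hence
$$\operatorname{var}\Big(\sum_if_i\Big)=\sum_{\ell\ge1}\mathbf c_\ell^{\mathsf T}\Gamma^{\circ\ell}\mathbf c_\ell+\sum_i\Big(\operatorname{var}f_i-\sum_{\ell\ge1}c_{i\ell}^2\Big),$$
and the terms of the last sum are nonnegative. The first bound follows from (B1) and $\lambda\ge1$. For (S1), apply Cauchy–Schwarz to the orders $\ell\ge p$. ∎

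For a nonnegative random variable $X$, we also record that
$$\mathbb E(X-\|X\|_2)^2=2\|X\|_2(\|X\|_2-\mathbb EX)\le2\operatorname{var}X.\tag{S2}$$

**Lemma S.2.** *Let $(M_t)_{0\le t\le1}$ be a continuous $(\mathcal F_t)$-martingale with $M_0=0$ and bounded quadratic variation $Q=\langle M\rangle_1$. Put $v=\mathbb EQ$. On an extended space there is $\zeta\sim\mathcal N(0,v)$, independent of $\mathcal F_0$, such that*
$$\mathbb E(M_1-\zeta)^2\le3\big(v\operatorname{var}\sqrt Q\big)^{1/2}.$$

*Proof.* By the Dambis–Dubins–Schwarz theorem, $M_1=\mathsf B_Q$. Here $\mathsf B$ is a Brownian motion in a filtration that contains $\mathcal F_0$ at time zero and for which $Q$ is a stopping time. Take $\zeta=\mathsf B_v$. Then
$$\mathbb E(M_1-\zeta)^2=\mathbb E|Q-v|\le2\sqrt v\,\|\sqrt Q-\sqrt v\|_2,$$
and (S2) finishes the proof. ∎

## S.2 Proof of Theorem 3.1

### S.2.1 A CLT for sums of threshold indicators

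Call a smooth function $f$ *$A_0$-regular* if, for some $\omega\ge1$,
$$\sup|f|\le A_0,\qquad\sup|f''|\le A_0\omega^2,\qquad\mathbb E|f''(Z)|\le A_0e^{-\omega^2/8}.$$
The next bound does not depend on the values of $\omega$. This is what allows thresholds far in the tail.

**Lemma S.3.** *Let each $f_i$ be a sum of at most two $A_0$-regular functions. If $\tilde S=\sum_i\{f_i(\varepsilon_i)-\mathbb Ef_i(\varepsilon_i)\}$ has variance $v$, then $\mathcal W_2(\tilde S,\mathcal N(0,v))^2\le CA_0\lambda\sqrt v$.*

*Proof.* Write $\varepsilon=\xi(1)$, where $\xi$ is a Brownian motion with covariance matrix $\Gamma$. Let $h_i(t,x)=\mathbb Ef_i'(x+\sqrt{1-t}\,Z)$ and $\mathbf h(t)=(h_i(t,\xi_i(t)))_i$. Itô's formula gives $\tilde S=\int_0^1\mathbf h(t)^{\mathsf T}d\xi(t)$, with quadratic variation $Q=\int_0^1\mathbf h^{\mathsf T}\Gamma\mathbf h\,dt$. By Lemma S.2, it suffices to show that $\operatorname{var}\sqrt Q\le CA_0^2\lambda^2$.

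Let $t_j=j/n$, and put
$$\Psi=\Big(\frac1n+\frac1n\sum_{j=1}^n\mathbf h(t_j)^{\mathsf T}\Gamma\mathbf h(t_j)\Big)^{1/2}.$$
For fixed $m$, this converges boundedly to $\sqrt Q$ as $n\to\infty$. Regard $\Psi$ as a function of the array $(\xi_i(t_j))_{i,j}$. Its partial derivatives are
$$\partial_{ij}\Psi=\frac1n\,e_{ij}J_i(t_j),\qquad e_{ij}=\frac{(\Gamma\mathbf h(t_j))_i}{\Psi},\qquad J_i(t)=\partial_xh_i(t,\xi_i(t)).$$
Since $\Gamma^2\preceq\lambda\Gamma$, we have $n^{-1}\sum_{i,j}e_{ij}^2\le\lambda$.

The array has covariance $\Gamma\otimes\Theta\preceq\lambda I\otimes\Theta$, where $\Theta_{jj'}=\min(t_j,t_{j'})\in[0,1]$. Express the array as a linear image of a standard Gaussian vector. Both parts of (B2) then give
$$\operatorname{var}\Psi\le\lambda\int_0^1\sum_i\Big(\sum_j\|\partial_{ij}\Psi\|_{1+\rho}\Big)^2d\rho .$$
Put $\nu=4/(1-\rho)$, so that $1/2+1/\nu\le1/(1+\rho)$. Hölder's inequality, followed by Cauchy–Schwarz in $j$, yields
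$$\operatorname{var}\Psi\le\lambda\sum_i\Big(\frac1n\sum_j\|e_{ij}\|_2^2\Big)\Big(\frac1n\sum_j\int_0^1\|J_i(t_j)\|_\nu^2\,d\rho\Big)\le\lambda^2\max_i\frac1n\sum_j\int_0^1\|J_i(t_j)\|_\nu^2\,d\rho.\tag{S3}$$

Suppose first that $f_i$ is a single regular function. Gaussian integration by parts gives
$$\partial_xh_i(t,x)=\mathbb Ef_i''(x+\sqrt{1-t}\,Z)=\frac{\mathbb E[f_i(x+\sqrt{1-t}\,Z)(Z^2-1)]}{1-t}.$$
As $\mathbb E|Z^2-1|\le1$, we get $|J_i(t)|\le A_0a(t)$, where $a(t)=\min\{\omega^2,(1-t)^{-1}\}\ge1$. Also $\|J_i(t)\|_1\le\mathbb E|f_i''(Z)|\le A_0e^{-\omega^2/8}$. Interpolating between these bounds,
$$\|J_i(t)\|_\nu\le A_0a(t)e^{-\omega^2(1-\rho)/32},\qquad\text{so}\qquad\int_0^1\|J_i(t)\|_\nu^2\,d\rho\le\frac{16A_0^2a(t)^2}{\omega^2}.$$
Finally, $\int_0^1a(t)^2dt\le2\omega^2$. A sum of two regular functions costs at most a factor of $4$. Letting $n\to\infty$ in (S3) gives $\operatorname{var}\sqrt Q\le128A_0^2\lambda^2$. ∎

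The variance of $S$ may be small because of cancellation in low Hermite orders. We therefore smooth the indicators without changing those orders.

**Lemma S.4.** *Fix $p$. For every $u\in\mathbb R$ and $\eta\in(0,1)$, there is a $C\eta^{-2}$-regular function $f$ such that $f-I\{\cdot\ge u\}$ has zero Hermite coefficients of orders $1,\dots,p$, and*
$$\mathbb E(f(Z)-I\{Z\ge u\})^2\le C\eta\bar\Phi(u).$$
*The constant depends only on $p$.*

*Proof.* Choose $\chi\in C_c^\infty(0,1)$ with $\int\chi=1$ and $\int y^j\chi(y)\,dy=0$ for $1\le j<p$. Put $\omega=1+|u|$ and $h=\eta/\omega$, and define
$$f(x)=\int_{-\infty}^x\frac1h\,\chi\Big(\frac{y-u}h\Big)\frac{\varphi(u)}{\varphi(y)}\,dy .$$
For $1\le\ell\le p$, the moment conditions on $\chi$ give
$$\mathbb Ef(Z)He_\ell(Z)=\mathbb Ef'(Z)He_{\ell-1}(Z)=\varphi(u)He_{\ell-1}(u),$$
which matches the indicator by (B1).

On $[u,u+h]$ we have $|\log\{\varphi(u)/\varphi(y)\}|\le\eta$. So $|f|\le C$ everywhere, $f=0$ to the left of $u$, and $f$ is a constant $1+O(\eta)$ to the right of $u+h$. The interval itself has Gaussian measure at most $Ch\varphi(u)\le C\eta\bar\Phi(u)$. This proves the $L^2$ bound.

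The derivative $f''$ is supported on the same interval and is at most $C\omega^2\eta^{-2}$ in absolute value. Thus $\mathbb E|f''(Z)|\le C\eta^{-2}\omega^2\varphi(u)\le C\eta^{-2}e^{-\omega^2/8}$. ∎

**Proposition S.5.** *Let $Y_i=a_{H_i}I\{\varepsilon_i\in E_{i,H_i}\}$, where $a_0,a_1$ are bounded uniformly in $m$, and each $E_{i,r}$ is a half-line or a disjoint union of two half-lines. Put $S=\sum_i(Y_i-\mathbb EY_i)$. Suppose that $\lambda=o(b)$, that $\operatorname{var}(S)/b^2\to v$, and that for some $p$,*
$$\sum_{i,j}|\Gamma_{ij}|^p\|Y_i\|_2\|Y_j\|_2=O(b^2).$$
*Then $S/b\xrightarrow{d}\mathcal N(0,v)$.*

*Proof.* Note that $b\to\infty$, since $\lambda\ge1$. Write $S'=S-\mathbb E(S\mid H)$, $\varsigma^2=\operatorname{var}(S\mid H)$ and $\bar\varsigma^2=\mathbb E\varsigma^2=O(b^2)$.

Let $y_{ir}$ be the centered version of $a_rI\{\varepsilon_i\in E_{i,r}\}$. Then $\varsigma$ is the value at $x=H$ of
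$$x\mapsto\Big\|\sum_i\{(1-x_i)y_{i0}+x_iy_{i1}\}\Big\|_2 .$$
This map is convex, and it is $C\sqrt\lambda$-Lipschitz by Lemma S.1. Hence (B3) and (S2) give $\mathbb E(\varsigma-\bar\varsigma)^2\le C\lambda$.

Now condition on $H$. Smooth each half-line indicator by Lemma S.4, reflecting it if necessary, and let $\tilde S$ be the resulting centered sum. By (S1),
$$\mathbb E[(S'-\tilde S)^2\mid H]\le C\eta B(H),\qquad B(H)=\sum_{i,j}|\Gamma_{ij}|^p\{\mathbb E(Y_i^2\mid H)\,\mathbb E(Y_j^2\mid H)\}^{1/2}.$$
Cauchy–Schwarz gives $\mathbb EB(H)=O(b^2)$. The conditional standard deviation of $\tilde S$ is within $\{C\eta B(H)\}^{1/2}$ of $\varsigma$. So Lemma S.3 and the triangle inequality give
$$\mathbb E\,\mathcal W_2\big(\mathcal L(S'\mid H),\mathcal N(0,\bar\varsigma^2)\big)^2\le C(\eta b^2+\eta^{-2}\lambda b+\lambda).$$
Since $\eta$ is arbitrary, the left side is $o(b^2)$. Therefore, for each real $t$,
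$$\mathbb Ee^{\mathrm itS/b}=e^{-t^2\bar\varsigma^2/(2b^2)}\,\mathbb Ee^{\mathrm it\mathbb E(S\mid H)/b}+o(1).$$
The variable $\mathbb E(S\mid H)$ is a sum of independent, centered, uniformly bounded terms, and its variance is $\operatorname{var}(S)-\bar\varsigma^2$. By Lindeberg's theorem, the right side tends to $e^{-t^2v/2}$. ∎

### S.2.2 Linearizing the BH procedure

Assume Conditions 1 and 2. For $x\ge-1$, define
$$K_r(x)=\#\{i:H_i=r,\ P_i\le\tau(1+x)\},\qquad M_r=\mathbb EK_r,\qquad\Delta_r=K_r-M_r .$$
Omitting the subscript means summing over $r$. Put $\hat x=R/N-1$. This is the largest $x$ with $K(x)\ge N(1+x)$, and equality holds at $\hat x$. By the definitions in Section 2.3,
$$M(0)=N,\qquad M'(0)=N(1-\kappa),\qquad M_0(0)=N\theta,\qquad M_0'(0)=N(\theta+\kappa\alpha)=N\kappa\beta .$$
With $a_0=1+\alpha$ and $a_1=\alpha$, we have $S=a_0\Delta_0(0)+a_1\Delta_1(0)$.

Fix $x_*\in(0,1/2]$ with $q(1+x_*)<1$. We will use variance bounds of the following form, for $r=0,1$ and sequences $\Lambda,A,B$:
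$$\operatorname{var}K_r(x)\le C\Lambda N(1+x_+)\qquad(x\ge-x_*),\tag{S4}$$
$$a_r^2\operatorname{var}\{K_r(x)-K_r(y)\}\le C(A^2|x-y|^2+B|x-y|)\qquad(|x|,|y|\le x_*).\tag{S5}$$

**Lemma S.6.** *We have $|M_r'|+|M_r''|\le CN$ on $[-x_*,x_*]$. For each fixed $p$, the bounds (S4) and (S5) hold with $\Lambda=\lambda$, $A^2=\lambda N$ and $B=B_{m,p}$.*

*Proof.* Let $z(x)$ be the critical value of the test at level $\tau(1+x)$, for $|x|\le x_*$. Given $H_i=r$, the rejection event is $\{\varepsilon_i\ge u^+\}$ for a one-sided test. For a two-sided test it is the disjoint union of that event and $\{-\varepsilon_i\ge u^-\}$. Here
$$u^\pm(x)=\{z(x)\mp(\mu_Ar+L_i^{\mathsf T}w)\}/\sigma_i .$$

Put $\zeta=\sqrt{\log(e/\tau)}$. The function $z$ is bounded below, and the Mills ratio bounds give $1+|z|\asymp\varphi(z)/\bar\Phi(z)\asymp\zeta$. Moreover
$$z'=-\frac{\bar\Phi(z)}{(1+x)\varphi(z)},\qquad z''=z(z')^2 .$$
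So $u=u^\pm$ satisfies $|u'|+|u''|\le C/\zeta$. The function $\gamma=\bar\Phi(u)$ therefore satisfies
$$|\gamma'|+|\gamma''|\le C\varphi(u)(\zeta^{-1}+|u|\zeta^{-2}).$$
If $u\le2\sqrt p\,\zeta$, the right side is at most $C\gamma$. For positive $u$ this follows from $\varphi(u)\le(1+u)\bar\Phi(u)$, and for $u\le0$ from $\gamma\ge1/2$. If $u>2\sqrt p\,\zeta$, the right side is at most $Ce^{-u^2/4}\le C\tau^p$.

Let $\gamma_{ir}(x)=\Pr(P_i\le\tau(1+x)\mid H_i=r)$. Gronwall's inequality now gives
$$\gamma_{ir}(x)+|\gamma_{ir}'(x)|+|\gamma_{ir}''(x)|\le C\{\gamma_{ir}(0)+\tau^p\}\qquad(|x|\le x_*).\tag{S6}$$
Multiply by $\pi_r$, sum over $i$ and use $m\tau^p\le N$. This bounds the derivatives of $M_r$. Lemma S.1 gives $\operatorname{var}K_r(x)\le\lambda M(x)\le\lambda N(1+x_+)$, which is (S4).

For (S5), let $f_i$ be the $i$th summand of $a_r\{K_r(x)-K_r(y)\}$. By (S6), $\|f_i\|_2^2\le Cg_i|x-y|$. For $\ell<p$, the squared derivative of $\varphi(u)He_{\ell-1}(u)$ with respect to $x$ is at most $C\varphi(u)^2(1+|u|)^{2p}\le C\bar\Phi(u)$. Hence the Hermite coefficients of $f_i$ satisfy
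$$c_{i\ell}^2\le C|x-y|^2\pi_r\{\gamma_{ir}(0)+\tau^p\},$$
and $|\mathbf c_\ell|^2\le CN|x-y|^2$. Now apply (S1) and (B1). ∎

**Proposition S.7.** *Suppose that (S4) and (S5) hold, and that $\delta:=\sqrt{\Lambda/N}\to0$. Then $\hat x=O_p(\delta)$, and*
$$V-\theta R=S+O_p\big(\Lambda+A\delta+\sqrt{B\delta}\log(1/\delta)\big).$$
*If all loadings vanish, the term $\Lambda$ can be replaced by $\Lambda\delta$. The displayed expansion also holds for $V-\theta N$ when $\beta$ replaces $\alpha$ in $a_0$, $a_1$ and $S$.*

*Proof.* **Locating the threshold.** Condition 2 gives $M(x)\le N\{1+(1-c_0)x\}$ for all $x\ge0$. Fix $T\ge1$, and put $x_j=T\delta(1+c_0)^j$ for $j\ge0$. If $x_j\le\hat x<x_{j+1}$, then $K(x_{j+1})\ge N(1+x_j)$, and so $\Delta(x_{j+1})\ge c_0^2Nx_j$. By (S4) and Chebyshev's inequality,
$$\Pr(\hat x\ge T\delta)\le C\delta^2\sum_j\frac{1+x_j}{x_j^2}\le C(T^{-2}+\delta/T).$$
In the other direction, Taylor's theorem gives $M(-T\delta)-N(1-T\delta)\ge c_0NT\delta/2$ for large $m$. Hence
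$$\Pr(\hat x<-T\delta)\le\Pr\{K(-T\delta)<N(1-T\delta)\}\le CT^{-2}.$$
Thus $\hat x=O_p(\delta)$.

**Expanding the counts.** Taylor expansion in the identities $K(\hat x)=N(1+\hat x)$ and $V=K_0(\hat x)$ gives
$$N\kappa\hat x=\Delta(\hat x)+O_p(\Lambda),\qquad V-\theta R=\Delta_0(\hat x)+\alpha N\kappa\hat x+O_p(\Lambda).$$
Therefore $V-\theta R=a_0\Delta_0(\hat x)+a_1\Delta_1(\hat x)+O_p(\Lambda)$. The same computation applies to $V-\theta N$, with $\beta$ in place of $\alpha$. If the loadings vanish, then $M_0(\hat x)=N\theta(1+\hat x)$ and $\alpha=0$, so $V-\theta R=\Delta_0(\hat x)$ exactly.

**Replacing $\hat x$ by $0$.** Fix $T$, and let constants depend on it. For $0\le j\le J=\lceil2\log_2(1/\delta)\rceil$, divide $[-T\delta,T\delta]$ into $2^{j+1}$ equal intervals. By (S5), the largest absolute increment of $a_r\Delta_r$ across these intervals has $L^2$ norm at most
$$C\{2^j(A^2\delta^24^{-j}+B\delta2^{-j})\}^{1/2}\le C(A\delta2^{-j/2}+\sqrt{B\delta}).$$
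Every point of the finest grid can be reached from $0$ using at most one interval from each level. So the maximum of $|a_r\{\Delta_r(x)-\Delta_r(0)\}|$ over that grid is $O_p(A\delta+J\sqrt{B\delta})$.

The finest spacing is at most $T\delta^3$. Since $K_r$ is monotone and $|M_r'|\le CN$, passing from the grid to the whole interval adds at most $CN\delta^3=C\Lambda\delta$. Together with $\hat x=O_p(\delta)$, this proves the proposition. ∎

### S.2.3 Conclusion of the proof

By Lemma S.6 and Proposition S.7, Conditions 1 and 2 together with $\lambda=o(N)$ imply that, for every fixed $p$,
$$R/N\xrightarrow{p}1,\qquad V-\theta R=S+O_p(\lambda)+o_p(B_{m,p}^{1/2}).\tag{S7}$$
Conditions 3 and 4 make the remainder $o_p(b)$. Since $\|Y_i\|_2^2\le g_i$, Proposition S.5 gives $S/b\xrightarrow{d}\mathcal N(0,v)$. Finally $V-\theta R=R(\mathrm{FDP}-\theta)$, and Slutsky's lemma applies. The proof for $V$ is the same with $\beta$. ∎

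## S.3 Proofs of Theorem 3.2 and Remark 1

**The limit theorem.** Condition 1 bounds $F_{m,r}'$ and $F_{m,r}''$ uniformly on compact subsets of $(0,1)$. By the Arzelà–Ascoli theorem, $F_r$ is continuously differentiable, and $F_{m,r}\to F_r$ and $F_{m,r}'\to F_r'$ locally uniformly.

For large $m$, the function $t-qG_m(t)$ therefore has derivative bounded below by a positive constant on a fixed neighborhood of $\tau_*$. To the right of that neighborhood the function itself is bounded below by a positive constant. (Near $t=1$, use $G_m\le1$.) Its value at $\tau_*$ is $o(m^{-1/2})$. This proves Condition 2, and it gives
$$\tau_m=\tau_*+o(m^{-1/2}),\qquad F_{m,0}(\tau_m)=F_0(\tau_*)+o(m^{-1/2}).$$
It also follows that $\alpha_m$ and $\beta_m$ converge.

Apply the calculation for (S5) with $a_r$ replaced by $1$. Moving the threshold from $\tau_*$ to $\tau_m$ changes each count by a variable with variance at most
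$$C\Big(\lambda m|\tau_m-\tau_*|^2+|\tau_m-\tau_*|\sum_{i,j}|\Gamma_{ij}|^p\Big)=o(m).$$
So $s_m^2/m\to v(\alpha)$, and likewise for $\beta$. Now apply Theorem 3.1 with $b_m=\sqrt m$.

Both examples below use one-sided tests, zero loadings and fixed $\pi_1,\mu_A$. The summands of each count are then the same function of $(\varepsilon_i,H_i)$. So (S1) with $p=2$ gives (S4) and (S5) with
$$\Lambda=(D_1+D_2)/m,\qquad A=0,\qquad B=D_1+D_2.\tag{S8}$$

**Sharpness of $o(\sqrt m)$.** Take $q<1/2$, so that $u=\bar\Phi^{-1}(\tau)>0$. We use the alternating equicorrelation model of Delattre and Roquain (2016),
$$\varepsilon_i=(-1)^i\sqrt\rho\,U+\sqrt{1-\rho}\,Z_i,\qquad\rho=m^{-1/2},$$
where $U,Z_1,Z_2,\dots$ are independent standard normal variables. Then $\lambda\sim\sqrt m$, $D_1/m\to1$, $D_2/m\to2$ and $\sum_{i\ne j}|\Gamma_{ij}|^3=o(m)$. Hence all the other hypotheses of Theorem 3.2 hold.

By (S8) and Proposition S.7, $V-\theta R=S+o_p(\sqrt m)$. Given $U$, the $Y_i$ are independent, and Taylor expansion gives
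$$\frac{\mathbb E(S\mid U)}{\sqrt m}\to\frac{\pi_0u\varphi(u)}2(U^2-1),\qquad\frac{\operatorname{var}(S\mid U)}m\to\pi_0\tau(1-\pi_0\tau).$$
So $S/\sqrt m$ converges to a nonzero multiple of $U^2-1$ plus an independent Gaussian. This limit is not Gaussian. ∎

**The example for Remark 1.** Take $q=1/\{2G_m(1/2)\}$, so that $\tau=1/2$. Let $n$ be even, $m=2n^2$ and $\rho=n^{-2/5}$. Let $\varepsilon$ consist of $n$ copies of each of the variables
$$Z_j\qquad\text{and}\qquad-\sqrt{1-\rho^2}\,Z_j+(-1)^j\rho U,\qquad1\le j\le n.$$
Then $\lambda\le n(2+n\rho^2)=O(n^{6/5})$ and $D_1+D_2\asymp n^3$. By (S8) and Proposition S.7, $V-\theta R=S+O_p(n^{5/4}\log n)$.

We have $\|S-\mathbb E(S\mid\varepsilon)\|_2=O(n)$. With $\rho'=\rho/\sqrt{1-\rho^2}$,
$$\mathbb E(S\mid\varepsilon)=\pi_0n\sum_{j=1}^n\big(I\{Z_j\ge0\}-I\{Z_j>(-1)^j\rho'U\}\big).$$
Given $U$, the sum is a difference of two independent binomial variables, each with $n/2$ trials and success probability $1/2-\bar\Phi(\rho'|U|)$. Hence $s_m\asymp n^{13/10}$, and
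$$n^{-13/10}S\xrightarrow{d}\pi_0\sqrt{\varphi(0)|U|}\,Z,$$
with $Z$ independent of $U$. Thus Conditions 1–3 hold with $b_m=s_m$, but the standardized FDP has a non-Gaussian limit. ∎

## S.4 Proof of Theorem 3.3

Put $D=D_2$ in case (a) and $D=D_1$ in case (b), and let $b=\sqrt D$. In both cases $\tau$, $\theta$ and $\alpha$ do not depend on $m$, and $m\le D\le m\lambda=o(m^2)$. The Hermite coefficients $c_\ell$ of $Y_i$ depend on neither $i$ nor $m$.

### S.4.1 Sufficiency, and reduction to $S$

In case (a), $Y_i=(1-H_i)I\{|\varepsilon_i|\ge u\}$ with $u=\bar\Phi^{-1}(\tau/2)>0$. The odd coefficients vanish and $c_2>0$. So $c_2^2\Gamma_{ij}^2\le\operatorname{cov}(Y_i,Y_j)\le C\Gamma_{ij}^2$ for all $i,j$.

In case (b), let $u_0>u_1$ be the null and nonnull thresholds for $\varepsilon_i$. Then $c_1=(1+\alpha)\pi_0\varphi(u_0)+\alpha\pi_1\varphi(u_1)$. With all functions evaluated at $\tau$, this is a positive multiple of
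$$F_0'+\alpha G'=\frac{F_0'F_1-F_0F_1'}{\kappa G}.$$
The right side is positive because $\varphi/\bar\Phi$ is strictly increasing. Since $\Gamma_{ij}\ge0$, we obtain
$$c_1^2\Gamma_{ij}\le\operatorname{cov}(Y_i,Y_j)\le C\Gamma_{ij}\quad\text{for all }i,j,\qquad c_1>0.\tag{S9}$$

In both cases $s_m^2\asymp D$. Sufficiency now follows from Theorem 3.1, with $p=2$ in (a) and $p=1$ in (b).

For necessity we need the linearization without assuming $\lambda=o(b)$.

- In (a), $a_1=0$ and the null indicators are even functions. So (S1) with $p=2$ gives (S5) with $A=0$ and $B=D$. Take $\Lambda=\lambda\le b$, and use the zero-loading form of Proposition S.7.
- In (b), (S1) with $p=1$ gives (S4) and (S5) with $\Lambda=D/m=o(b)$, $A=0$ and $B=D$.

In both cases, $N(\mathrm{FDP}-\theta)/b=S/b+o_p(1)$.

Suppose now that the criterion fails, and pass to a subsequence on which $\lambda/b\ge c_*>0$. By convergence of types, it suffices to find a further subsequence on which $S/b$ has a nondegenerate, non-Gaussian limit. We pass to further subsequences below without changing notation.

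### S.4.2 Necessity in case (a)

Let $f(x)=I\{|x|\ge u\}$ and $T=\sum_i\{f(\varepsilon_i)-\tau\}$. Write $\varepsilon=\sum_j\sqrt{\lambda_{(j)}}\,U_j\mathbf e_j$, where $\lambda_{(1)}\ge\lambda_{(2)}\ge\cdots$ are the eigenvalues of $\Gamma$, the $\mathbf e_j$ are orthonormal, and the $U_j$ are independent standard normal variables.

Along a subsequence, $\lambda_{(j)}/b\to\bar\lambda_j$ for every $j$, with $\bar\lambda_1>0$ and $\sum_j\bar\lambda_j^2\le1$. Choose $J=J_m\to\infty$ so slowly that $\sum_{j\le J}|\lambda_{(j)}/b-\bar\lambda_j|\to0$. Define
$$\mathcal U=\sigma(U_1,\dots,U_J),\qquad\Psi_m=\mathbb E(T\mid\mathcal U)/b .$$
The $\Psi_m$ are centered and bounded in $L^2$. We may therefore assume that $\Psi_m\xrightarrow{d}\Psi$, with $\mathbb E\Psi=0$.

**Step 1: along a subsequence, $S/b$ converges to $\pi_0\Psi$ plus an independent Gaussian.** Fix $\eta>0$. Choose an even smooth function $\tilde f$, bounded and with bounded derivatives, such that $\|f(Z)-\tilde f(Z)\|_2\le\eta$. Let $\tilde T$ be the corresponding centered sum. By (S1) with $p=2$, $\|T-\tilde T\|_2\le\eta b$.

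Let $\Gamma'$ be the covariance of $\varepsilon-\mathbb E(\varepsilon\mid\mathcal U)$. Its largest eigenvalue is $\lambda'=\lambda_{(J+1)}\le b/\sqrt J$. Write $\varepsilon=\xi(1)$, where $\xi$ starts at $\mathbb E(\varepsilon\mid\mathcal U)$ and moves as an independent Brownian motion with covariance matrix $\Gamma'$. Put
$$\mathbf h(t)=\big(h_i(t,\xi_i(t))\big)_i,\qquad h_i(t,x)=\mathbb E\tilde f'\big(x+\sqrt{(1-t)\Gamma'_{ii}}\,Z\big).$$
By Itô's formula, $\tilde T-\mathbb E(\tilde T\mid\mathcal U)$ is the terminal value of a martingale with quadratic variation $Q=\int_0^1|\Gamma'^{1/2}\mathbf h(t)|^2dt$.

The norm $|\Gamma'^{1/2}\mathbf h(t)|$ is a Lipschitz function of $\xi(t)$ with constant $\sqrt{\lambda'}\sup|\tilde f''|$, and $\operatorname{cov}\xi(t)\preceq\Gamma$. The triangle inequality in $L^2[0,1]$ and (B2) give
$$\operatorname{var}\sqrt Q\le\int_0^1\operatorname{var}|\Gamma'^{1/2}\mathbf h(t)|\,dt\le\lambda\lambda'\sup|\tilde f''|^2=o(b^2).$$
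Also $\mathbb EQ\le\operatorname{var}\tilde T=O(b^2)$. Apply Lemma S.2 with $\mathcal F_0=\mathcal U$, and then let $\eta\to0$ slowly. It follows that $T-\mathbb E(T\mid\mathcal U)$ is within $o(b)$ in $L^2$ of a centered Gaussian variable independent of $\mathcal U$.

Finally, given $\varepsilon$, the variable $S-\pi_0T$ is a centered binomial with $m\tau+T=m\tau(1+o_p(1))$ trials. Along a subsequence on which $m/D$ converges, it contributes another independent, possibly degenerate, Gaussian to the limit. This proves Step 1.

**Step 2: $\Psi$ is not constant.** By the Hermite covariance formula,
$$\mathbb E[\Psi_m(U_1^2-1)]=\frac{2u\varphi(u)}b\sum_i\operatorname{cov}(\varepsilon_i,U_1)^2=\frac{2u\varphi(u)\lambda}b\ge2u\varphi(u)c_* .$$
If $\Psi$ were constant, it would be $0$. Boundedness in $L^2$ would then give $\|\Psi_m\|_{3/2}\to0$, which contradicts the display by Hölder's inequality.

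**Step 3: the lower tail of $\Psi$ is lighter than any Gaussian tail.** Fix $t>0$. Let $\mathbb Q$ be the probability measure whose density with respect to $\Pr$ is proportional to $e^{-t\Psi_m}$.

Each $\mathbb E(f(\varepsilon_i)\mid\mathcal U)$ is a nondecreasing function of the absolute value of a linear form in $(U_1,\dots,U_J)$. By the layer cake formula, $e^{-t\Psi_m}$ is therefore a positive mixture of indicators of symmetric convex sets. Given $\varepsilon_i=x$, the vector $(U_1,\dots,U_J)$ is $x$ times a fixed vector plus a centered Gaussian vector whose law does not depend on $x$. So by (B5), $\mathbb E(e^{-t\Psi_m}\mid\varepsilon_i=x)$ is even and nonincreasing in $|x|$.

Under $\mathbb Q$, the law of $\varepsilon_i$ is thus a mixture over $a\in(0,\infty]$ of the laws of $Z$ given $|Z|\le a$. For each finite $a$,
$$\tau-\Pr\big(|Z|\ge u\,\big|\,|Z|\le a\big)\le\Pr(|Z|>a)\le C\,\frac{2a\varphi(a)}{\Pr(|Z|\le a)}=C\big\{1-\mathbb E\big(Z^2\,\big|\,|Z|\le a\big)\big\}.$$
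The middle inequality holds because $\Pr(|Z|>a)\Pr(|Z|\le a)/\{2a\varphi(a)\}$ is continuous, with limit $1$ at $0$ and limit $0$ at $\infty$. For $a=\infty$, both ends of the display vanish.

Average over the mixture and sum over $i$. The density of $\mathbb Q$ is $\mathcal U$-measurable and $|\varepsilon|^2=\sum_j\lambda_{(j)}U_j^2$, so
$$-t\,\mathbb E_{\mathbb Q}\Psi_m\le\mathbb E_{\mathbb Q}\Xi,\qquad\Xi=\frac{Ct}b\sum_{j\le J}\lambda_{(j)}(1-U_j^2).$$
Let $\mathcal K=\mathbb E_{\mathbb Q}\log(d\mathbb Q/d\Pr)$. The definition of $\mathbb Q$ and Jensen's inequality give
$$\log\mathbb Ee^{-t\Psi_m}=-t\,\mathbb E_{\mathbb Q}\Psi_m-\mathcal K\le\mathbb E_{\mathbb Q}\Xi-\mathcal K\le\log\mathbb Ee^{\Xi}.$$
For $y\ge0$, we have $\log\mathbb Ee^{y(1-Z^2)}=y-\frac12\log(1+2y)\le\min(y,y^2)$. Fatou's lemma and the choice of $J$ now give
$$\log\mathbb Ee^{-t\Psi}\le\sum_j\min\{Ct\bar\lambda_j,\,(Ct\bar\lambda_j)^2\}.$$
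By dominated convergence, the right side is $o(t^2)$ as $t\to\infty$.

Steps 2 and 3 show that $\Psi$ is neither constant nor Gaussian. By Step 1 and Cramér's theorem, the same is true of the limit of $S/b$. ∎

### S.4.3 Necessity in case (b)

Let $d_i=\sum_j\Gamma_{ij}\ge1$. For a set $\mathcal I$ of indices, put $S_{\mathcal I}=\sum_{i\in\mathcal I}(Y_i-\mathbb EY_i)$.

Since $\Gamma_{ij}\ge0$, we have $\Gamma\preceq\operatorname{diag}(d_i)$. For $i\in\mathcal I$ and real $t$, put $f_i(\varepsilon_i)=\mathbb E(e^{t(Y_i-\mathbb EY_i)}\mid\varepsilon_i)$. Jensen's inequality and Hoeffding's lemma give $\mathbb Ef_i^{d_i}\le\exp(Ct^2d_i^2)$. Hence (B4) yields
$$\log\mathbb Ee^{tS_{\mathcal I}}\le Ct^2\sum_{i\in\mathcal I}d_i.\tag{S10}$$
In particular, whenever $S_{\mathcal I}/b$ converges in distribution, its moments and moment generating function also converge.

For integers $n\ge1$, define
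$$e_m(n)=\frac1D\sum_{i:\,d_i>b/n}d_i\in[0,1].$$
Along a subsequence, $e_m(n)\to e(n)$ for every $n$, and $e(n)$ increases to a limit $e_\infty$. Choose $n_m\to\infty$ so slowly that $e_m(n_m)\to e_\infty$. Let $\mathcal I_0=\{i:d_i\le b/n_m\}$.

The submatrix of $\Gamma$ on $\mathcal I_0$ has row sums, and hence largest eigenvalue, at most $b/n_m$. Pass to a subsequence on which $\operatorname{var}(S_{\mathcal I_0})/D\to v_0$, $\operatorname{var}(S)/D\to v$, and $S/b$ converges in distribution. Proposition S.5, applied to the subvector with $p=1$, gives $S_{\mathcal I_0}/b\xrightarrow{d}\mathcal N(0,v_0)$. This is trivial when $\mathcal I_0$ is empty.

The largest eigenvalue of a positive semidefinite matrix is at most the sum of the largest eigenvalues of two complementary diagonal blocks. Bound the block outside $\mathcal I_0$ by its Frobenius norm, and use $\Gamma_{ij}^2\le\Gamma_{ij}$. This gives
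$$c_*\le\lambda/b\le1/n_m+\sqrt{e_m(n_m)},$$
so $e_\infty\ge c_*^2$. By (S9), $\operatorname{var}(S)-\operatorname{var}(S_{\mathcal I_0})\ge c_1^2\sum_{i\notin\mathcal I_0}d_i$. Therefore
$$v\ge v_0+c_1^2c_*^2>v_0.\tag{S11}$$
In particular, the limit of $S/b$ is nondegenerate.

Suppose that this limit is Gaussian. It must then be $\mathcal N(0,v)$. Fix $n$, and split the indices outside $\mathcal I_0$ into
$$\mathcal I_1=\{i:b/n_m<d_i\le b/n\},\qquad\mathcal I_2=\{i:d_i>b/n\}.$$
We have $|\mathcal I_2|\le nD/b=nb$, so $|S_{\mathcal I_2}|/b\le Cn$. Also $D^{-1}\sum_{i\in\mathcal I_1}d_i\to e_\infty-e(n)$.

Apply Hölder's inequality with conjugate exponents $\nu,\nu'$ to the contributions of $\mathcal I_0$ and $\mathcal I_1$, and use (S10) for the latter. Letting $m\to\infty$, we obtain for every $t>0$,
$$\frac{vt^2}2\le Cnt+\frac{\nu v_0t^2}2+C\nu'\{e_\infty-e(n)\}t^2 .$$
Divide by $t^2$. Let $t\to\infty$, then $n\to\infty$, and finally $\nu\downarrow1$. The result is $v\le v_0$, which contradicts (S11). So the limit of $S/b$ is not Gaussian, and Theorem 3.3 is proved. ∎
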